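# Optimal Transport-based Conformal Prediction in High Dimension: a Convex Limit and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport-based conformal prediction (OT-CP) ranks multivariate scores by matching them to $n$ random reference vectors, and is valued for prediction regions that need not be convex. Its coverage holds in every dimension $d$, but this says nothing about which points are covered. We answer this question as $d$ grows, for scores that are the sum of Gaussian noise and a vector satisfying a log-Sobolev inequality. Once $\log n\gg\sqrt d$, the region coincides with a deterministic convex set, up to vanishing probability. This set is a Euclidean ball if $\log n\ll d$, a sublevel set of an entropic potential if $\log n\asymp d$, and a sublevel set of a Brenier potential if $\log n\gg d$. The threshold $\sqrt d$ is sharp: for Gaussian scores and $\log n\ll\sqrt d$, acceptance of a test score is asymptotically independent of its norm. For anisotropic Gaussian scores, no sample size brings the volume within a factor $e^{O(\sqrt d)}$ of the optimum.

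## 1 Introduction

Many predictors return a large number of outputs at once, and their uncertainty must be assessed jointly. Conformal prediction (CP) does this by ranking a test error among calibration errors. The simplest way to rank vectors is by their Euclidean norm, which produces balls.

Thurin, Nadjahi and Boyer (2025) proposed to use instead the Monge–Kantorovich (MK) ranks of Chernozhukov et al. (2017) and Hallin et al. (2021). Their procedure, OT-CP, matches $n$ scores to the vectors $U_i=\frac in\theta_i$, where the directions $\theta_i$ are random. It has finite-sample coverage, and in the plane it follows non-convex residual patterns. They also report that it can be more conservative than ellipsoids.

This raises a question: **when there are many outputs, which scalar score, if any, does OT-CP actually threshold?** Existing consistency results (Hallin et al., 2021; Zhang et al., 2026) keep $d$ fixed. Rates for empirical transport maps are of order $n^{-2/d}$ (Deb et al., 2021), so they are uninformative unless $\log n\gg d$.

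**Contributions.** We analyze the procedure as defined, with random directions, no regularization and an arbitrary choice of optimal dual potential. Under a log-Sobolev assumption, we prove that it reduces to CP with a deterministic *convex* score as soon as $\log n\gg\sqrt d$, and we identify that score at every sample size. In the range $\sqrt d\ll\log n\ll d$, the score is the Euclidean norm, whatever the dependence between the outputs. We also prove a matching lower bound, valid for every rank map with convex cells.

Section 2 sets up the problem, Section 3 states the two main theorems, and Section 4 treats Gaussian residuals. Proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 Methodology

### 2.1 Setting

The calibration scores, such as residuals $Y_j-\hat f(X_j)\in\mathbb R^d$, are split into $\mathcal D_1=\{S_1,\dots,S_n\}$ and a set $\mathcal D_2$ of size $n_2$. Let $U_i=\frac in\theta_i$, with $\theta_1,\dots,\theta_n$ i.i.d. uniform on the unit sphere and independent of the data. Let $\psi\in\mathbb R^n$ minimize the dual objective
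$$\sum_i\psi_i+\sum_j\max_i\{\langle U_i,S_j\rangle-\psi_i\}.$$
The minimizer is not unique, and we allow any measurable choice based on $\mathcal D_1$ and the $\theta_i$. Define
$$J(s)=\operatorname*{argmax}_i\{\langle U_i,s\rangle-\psi_i\},\qquad r(s)=\|U_{J(s)}\|=J(s)/n.$$
The *cell* $\Omega_i$ is the closed convex set on which $i$ attains the maximum. For a fixed $\alpha\in(0,1)$, the OT-CP region is
$$\widehat{\mathcal Q}(\alpha)=\{s:r(s)\le\rho\},$$
where $\rho$ is the $\lceil(n_2+1)\alpha\rceil$-th smallest value of $r$ on $\mathcal D_2$.

All limits are taken as $d\to\infty$. The size $n$ depends on $d$, and $n_2\to\infty$ at any rate. We write $\gamma=\mathcal N(0,\mathrm{Id})$.

**Assumption 2.1.** *The calibration and test scores are i.i.d. with the law $P$ of $S=\xi+Z$. Here $Z\sim\gamma$, and $\xi$ is centered and independent of $Z$. For a constant $\kappa$ independent of $d$ and all smooth $h$,*
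$$\operatorname{Ent}\big(h(\xi)^2\big)\le2\kappa\,\mathbb E\|\nabla h(\xi)\|^2.$$

Centering and unit noise variance are normalizations, since OT-CP commutes with translations and dilations.

**Example 1** (Gaussian residuals). The assumption holds for $\mathcal N(0,\Sigma)$ with $\mathrm{Id}\preceq\Sigma\preceq(\kappa+1)\mathrm{Id}$.

**Example 2** (Non-convex blocks). After normalization, it holds for independent blocks drawn from a fixed finite mixture of nondegenerate Gaussians. This includes $d/2$ copies of the planar mixture that Thurin et al. (2025, §3.1) use to display non-convex regions.

### 2.2 Optimal transport toolbox

The limiting scores come from transporting $P$ to $\gamma$.

**Definition 2.2** (Potentials). *For $\varepsilon>0$, let $\pi_\varepsilon$ be the unique coupling $\pi$ of $S\sim P$ and $G\sim\gamma$ maximizing $\mathbb E\langle S,G\rangle-\varepsilon\,\mathrm{KL}(\pi\|P\otimes\gamma)$. Its density with respect to $P\otimes\gamma$ has the form $e^{\iota}$, with*
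$$\iota(s,g)=\big(\langle s,g\rangle-\varphi_\varepsilon(s)-\chi_\varepsilon(g)\big)/\varepsilon .$$
*Set $D_\varepsilon=\mathbb E_{\pi_\varepsilon}\langle S,G\rangle$ and $\mathcal I_\varepsilon=\mathbb E_{\pi_\varepsilon}\iota$. Let $\varphi_0$ be the convex Brenier potential, whose gradient pushes $P$ to $\gamma$.*

The functions $\varphi_\varepsilon,\chi_\varepsilon$ are smooth and convex, and $\int e^{\iota(s,\cdot)}d\gamma=\int e^{\iota(\cdot,g)}dP=1$ for all $s,g$. Moreover,
$$\nabla\varphi_\varepsilon(s)=\mathbb E[G\mid S=s],\qquad\varepsilon\nabla^2\varphi_\varepsilon(s)=\operatorname{Cov}(G\mid S=s),\tag{1}$$
and symmetrically for $\chi_\varepsilon$ (Chewi and Pooladian, 2022, §2.3). The mutual information $\mathcal I_\varepsilon$ takes every positive value (Lemma A.2).

For a scalar score $f$, let $\mathcal Q_f(\alpha)=\{f\le v\}$, where $v$ is the $\alpha$-quantile of $f(S)$. This is the region that split CP with score $f$ estimates.

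## 3 Shape of the Prediction Sets

### 3.1 OT-CP reduces to a convex scalar score

**Theorem 3.1** (Convex limit). *Under Assumption 2.1, suppose that $\log n/\sqrt d\to\infty$. Then*
$$P\big(\widehat{\mathcal Q}(\alpha)\,\triangle\,\mathcal Q_f(\alpha)\big)\xrightarrow{\ \mathbb P\ }0$$
*in each of the following cases:*

- *(a) $\log n=o(d)$ and $f(s)=\|s\|$;*
- *(b) $\log n=O(d)$ and $f=\varphi_\varepsilon$, where $\varepsilon$ solves $\mathcal I_\varepsilon=\log n$;*
- *(c) $\log n/d\to\infty$ and $f=\varphi_0$.*

Every sequence of sample sizes above the threshold has a subsequence in case (b) or (c). Hence OT-CP always makes the same decision as a deterministic convex set, on all but a vanishing fraction of test scores.

The difficulty is that the radii $i/n$ are decided by lower-order terms of the transport objective, which a first-order estimate of the cost cannot see. We work instead with the convex function $s\mapsto\max_i\{\langle U_i,s\rangle-\psi_i\}$. After a slight Gaussian smoothing, its gradient is nearly parallel to that of the limiting potential, with a multiplier proportional to the smoothed rank. Convexity forces this multiplier to increase with $f$. Finally, smoothing does not alter the rank when $d/\log n\ll\log n$, which is where the threshold appears.

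### 3.2 The threshold is sharp

Call $Q\subset\mathbb R^d$ an *$n$-cell region* if it is a union of members of a partition of $\mathbb R^d$, up to null sets, into $n$ convex sets. Every realization of $\widehat{\mathcal Q}(\alpha)$ is one.

**Theorem 3.2** (Below the threshold). *Under Assumption 2.1, let $Q$ be any sequence of $n$-cell regions.*

- *(a) If $\log n=O(\sqrt d)$, then $\liminf P\big(Q\,\triangle\,\mathcal Q_{\|\cdot\|}(\alpha)\big)>0$.*
- *(b) If $\log n=o(\sqrt d)$ and $P$ is Gaussian, then $P(Q\cap E)-P(Q)P(E)\to0$ for every sequence of centered ellipsoids $E$ with bounded axis ratios.*

Thus, among sample sizes with $\log n=o(d)$, OT-CP agrees with the ball **if and only if** $\log n/\sqrt d\to\infty$. Part (b) covers all polynomial sample sizes. There, the 1% of Gaussian residuals with the smallest norms are asymptotically rejected as often as the 1% with the largest norms.

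**Remark 3.3.** Theorem 3.2 uses only the convexity of the cells. It therefore applies to any reference grid, to the augmented assignment of Ndiaye (2025), and to the version of that assignment with a learned ground metric (Zhang et al., 2026).

## 4 Gaussian Residuals

In Example 1, the potentials are quadratic (Janati et al., 2020). For $\varepsilon\ge0$,
$$\varphi_\varepsilon(s)=\tfrac12s^\top A_\varepsilon s+\text{const},\qquad A_\varepsilon=2\big(\varepsilon\,\mathrm{Id}+(\varepsilon^2\mathrm{Id}+4\Sigma)^{1/2}\big)^{-1},\tag{2}$$
and $\mathcal I_\varepsilon=-\frac12\log\det(\varepsilon A_\varepsilon)$ for $\varepsilon>0$. The two theorems become explicit.

| Sample size | Score that OT-CP thresholds |
|---|---|
| $\log n\ll\sqrt d$ | asymptotically independent of $s^\top s$ and of $s^\top\Sigma^{-1}s$ |
| $\sqrt d\ll\log n\ll d$ | $s^\top s$ |
| $\log n\asymp d$ | $s^\top A_\varepsilon s$, where $\det(\varepsilon A_\varepsilon)=n^{-2}$ |
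| $\log n\gg d$ | $s^\top\Sigma^{-1/2}s$ |

The smallest set of probability $\alpha$ is the Mahalanobis ellipsoid $E_\alpha$, whose score is $s^\top\Sigma^{-1}s$. Even with unlimited data, OT-CP reaches only the exponent $-1/2$.

**Corollary 4.1** (Volume). *In Example 1, suppose that the empirical variance of the eigenvalues of $\Sigma$ stays bounded away from zero. For every sequence of sample sizes $n$ and every $M>0$,*
$$\mathbb P\big(\operatorname{vol}\widehat{\mathcal Q}(\alpha)\ge e^{M\sqrt d}\operatorname{vol}E_\alpha\big)\to1 .$$

## 5 Conclusion and perspectives

For the laws considered here, OT-CP in high dimension needs $e^{\omega(\sqrt d)}$ scores to reproduce the Euclidean ball. From there it needs $e^{\Omega(d)}$ scores to depart from the ball, and its limit remains convex.

These statements are asymptotic, and they compare sets in probability, not in Hausdorff distance. We have not identified the joint limit law of rank and norm when $\log n\asymp\sqrt d$. Heavy tails, mixtures of well-separated high-dimensional components, and the positive reference vectors used for classification are not covered.

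## A Proofs

### A.1 Preliminaries

Put $L=\log n$ and $K=\kappa+1$. Positive constants $c,C$ do not depend on $d$ and may change from line to line.

Write the test score as $S=\xi+B_1$ for a Brownian motion $B$, and set $W_t=\xi+B_{1-t}$ for $t\in[0,\frac12]$. *Replicas at time $t$* are variables $W_t+\sqrt t\,Z_l$, with independent $Z_l\sim\gamma$. Each has the same joint law with $W_t$ as $S$ does.

We use three standard facts. For the first two, see Bakry et al. (2014). The third is Caffarelli's theorem in the form of Chewi and Pooladian (2022, Theorem 1 and Lemma 3).

- **(F1)** The law $\mu$ of $W_t$ satisfies the log-Sobolev inequality with constant $K$. This implies the Poincaré inequality $\operatorname{Var}_\mu h\le K\int\|\nabla h\|^2d\mu$ and Talagrand's inequality $\mathcal W_2^2(\nu,\mu)\le2K\,\mathrm{KL}(\nu\|\mu)$. In particular $\mathbb E\|W_t\|^2\le Kd$ and $\mathbb E\|W_t\|^4\le Cd^2$. The same holds for $\gamma$ with constant 1.
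- **(F2)** If $G$ has a log-concave density with respect to $\gamma$, then $\mathbb Ee^{\langle v,G-\mathbb EG\rangle}\le e^{\|v\|^2/2}$ and $\operatorname{Cov}G\preceq\mathrm{Id}$. By (1), $\nabla\varphi_\varepsilon$ is therefore $\varepsilon^{-1}$-Lipschitz.
- **(F3)** The map $\nabla\varphi_0$ is 1-Lipschitz, because $P$ is a convolution with $\gamma$.

**Lemma A.1** (Dilations). *Let $S',S''$ be replicas at time $t\in(0,\frac12]$, and let $\lambda=1+\tau/\sqrt d$ with $\tau\in(0,1)$. The laws of $(S',S'')$ and $(\lambda S',\lambda S'')$ are within $C\tau$ in total variation.*

*Proof.* Given $\xi$, the half-sum and the difference of the replicas are independent, with laws $\mathcal N(\xi,(1-t/2)\mathrm{Id})$ and $\mathcal N(0,2t\,\mathrm{Id})$. The conditional divergence of the dilated pair from the original pair is
$$\frac{(\lambda-1)^2\|\xi\|^2}{2-t}+d(\lambda^2-1-2\log\lambda)\le(\lambda-1)^2(\|\xi\|^2+2d).$$
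Average over $\xi$ and apply Pinsker's inequality. ∎

**Lemma A.2** (Entropic estimates). *Let $(S,G)\sim\pi_\varepsilon$, and drop the subscript $\varepsilon$. Then*
$$\mathbb E\|\nabla\varphi(S)\|^2\le\min(d,2\mathcal I),\qquad\mathbb E\|\nabla\chi(G)\|^2\le K\min(d,2\mathcal I),\tag{3}$$
$$\varepsilon\mathcal I\le D\le\sqrt{2Kd\,\mathcal I},\qquad de^{-2\mathcal I/d}\le\varepsilon D\le Kd.\tag{4}$$
*The variances of $\varphi(S)$ and $\chi(G)$ are at most $Kd$. The variables $\langle S,G\rangle$, $\langle S,\nabla\varphi(S)\rangle$ and $\langle\nabla\chi(G),G\rangle$ have mean $D$ and variance at most $Cd(1+\varepsilon^{-2})$. Finally, $\varepsilon\mapsto\mathcal I_\varepsilon$ takes every positive value.*

*Proof.* The gradients are conditional means, so Jensen's and Talagrand's inequalities give (3). Comparison with the independent coupling gives $\varepsilon\mathcal I\le D$. Cauchy–Schwarz bounds $D=\mathbb E\langle S,\nabla\varphi(S)\rangle$ from above. Gaussian integration by parts gives
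$$\varepsilon D=\varepsilon\,\mathbb E\Delta\chi(G)=\mathbb E\operatorname{tr}\operatorname{Cov}(S\mid G)\le Kd.$$
The differential entropy of $S$ is at least that of $Z$, and its conditional entropy given $G$ is at most $\frac d2\log(2\pi e\,\varepsilon D/d)$. Hence $\mathcal I\ge-\frac d2\log(\varepsilon D/d)$, which completes (4).

The Poincaré inequality bounds the variances of $\varphi(S)$, $\chi(G)$ and $\langle S,\nabla\varphi(S)\rangle$. For the last one, the gradient is $\nabla\varphi(s)+\nabla^2\varphi(s)s$. By (F2), $\operatorname{Var}(\langle S,G\rangle\mid S)\le\|S\|^2$, which gives the bound for $\langle S,G\rangle$. The remaining variable is its conditional mean given $G$.

The optimal value $D_\varepsilon-\varepsilon\mathcal I_\varepsilon$ is finite and convex in $\varepsilon>0$, hence continuous. If $\varepsilon_k\to\varepsilon$, lower semicontinuity of KL shows that every weak limit of $\pi_{\varepsilon_k}$ is optimal, so it equals $\pi_\varepsilon$. Since the marginals are fixed, $D_\varepsilon$ is continuous, and so is $\mathcal I_\varepsilon$. By (4), $\mathcal I_\varepsilon\to0$ as $\varepsilon\to\infty$ and $\mathcal I_\varepsilon\to\infty$ as $\varepsilon\to0$. ∎

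Give the directions independent Gaussian lengths, so that $G_i=\|G_i\|\theta_i$ are i.i.d. with law $\gamma$. Let $\mathcal G$ be the $\sigma$-field they generate, and let $\mathcal F=\mathcal G\vee\sigma(\mathcal D_1)$. Write $p_i=P(\Omega_i)$, $J=J(S)$, and
$$\Phi(s)=\sqrt d\,\max_i\{\langle U_i,s\rangle-\psi_i\}.$$
This function is convex and $\sqrt d$-Lipschitz, and $\nabla\Phi(S)=r(S)\sqrt d\,\theta_J$ almost surely.

**Lemma A.3** (Cell masses). *We have $\mathbb E[p_i\mid\mathcal G]\le2/n$ and $\mathbb E[p_i^2\mid\mathcal G]\le6/n^2$.*

*Proof.* Add $k$ fresh scores to $\mathcal D_1$. Assign the $n+k$ scores to the reference vectors so as to maximize the sum of inner products, using $U_i$ exactly $k+1$ times and each other vector once. Since $P$ has a density, the optimum is almost surely unique. By exchangeability, the scores sent to $U_i$ form a uniform $(k+1)$-subset, given $\mathcal G$.

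Suppose that all fresh scores lie in $\Omega_i$. Keep the original optimal matching and send the fresh scores to $U_i$. By complementary slackness, every score $s$ is then sent to a maximizer of $j\mapsto\langle U_j,s\rangle-\psi_j$, so this assignment is the optimum. Thus $\mathbb E[p_i^k\mid\mathcal G]\le n/\binom{n+k}{k+1}$. Take $k=1,2$. ∎

Consequently, for all $h\ge0$ and $\delta>0$,
$$\mathbb Eh(G_J)\le2\textstyle\int h\,d\gamma,\qquad\mathbb P(r(S)\le\delta)\le2\delta,\qquad\mathbb E\|G_J-\sqrt d\,\theta_J\|^2\le2.\tag{5}$$
The last bound holds because $J$ is independent of the lengths $\|G_i\|$.

### A.2 Proof of Theorem 3.1 (convex limit)

We first show that aligned gradients suffice to identify the region.

**Lemma A.4** (Criterion). *Let $f$ be deterministic and convex, with an $\eta$-Lipschitz gradient, where $\eta\to0$. Suppose that $\mathbb P(\langle\nabla f(S),S\rangle\ge c\sqrt d)\to1$. Then, for fixed $\tau\in(0,1)$,*
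$$\sup_v\mathbb P(|f(S)-v|\le2\tau)\le C\tau+o(1).\tag{6}$$
*Let further $W=W_t$, with $t\in[0,\frac12]$ depending on $d$. Let $h$ and $a$ be $\mathcal F$-measurable random functions, with $h$ convex and $0\le a\le1$. Suppose that, for some constants $b$,*
$$\mathbb E\|\nabla h(W)-a(W)\nabla f(W)\|^2\to0,\qquad r(S)-a(W)\xrightarrow{\mathbb P}0,\qquad f(S)-f(W)-b\xrightarrow{\mathbb P}0.$$
*Then $P(\widehat{\mathcal Q}(\alpha)\triangle\mathcal Q_f(\alpha))\to0$ in probability.*

*Proof.* With $\lambda=1+\tau/\sqrt d$, convexity gives $f(\lambda S)\ge f(S)+c\tau$ with probability $1-o(1)$. By Lemma A.1, uniformly in $v$,
$$\mathbb P(f(S)\ge v)\le\mathbb P(f(S)\ge v+c\tau)+C\tau+o(1).$$
This implies (6).

Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $\mathcal F$ and $\mathcal D_2$, and let $v$ be the $\alpha$-quantile of $f(S)$. By (6), $\mathbb P'(f(S)\le v)\to\alpha$. Lemma A.3 gives $\max_ip_i\to0$ in probability. With the Dvoretzky–Kiefer–Wolfowitz inequality, this yields $\mathbb P'(r(S)\le\rho)\to\alpha$ in probability. Therefore
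$$\mathbb P'(r(S)\le\rho,\ f(S)>v)-\mathbb P'(r(S)>\rho,\ f(S)\le v)\xrightarrow{\mathbb P}0.\tag{7}$$
Also, by Cauchy–Schwarz and Lemma A.3,
$$\mathbb P(|r(S)-\rho|\le2\tau)\le\mathbb E\Big((4n\tau+1)\sum_ip_i^2\Big)^{1/2}\le C\sqrt\tau+o(1).\tag{8}$$

Consider the events
$$E_1=\{a(W)\le\rho-\tau,\ f(W)+b\ge v+\tau\},\qquad E_2=\{a(W)\ge\rho+\tau,\ f(W)+b\le v-\tau\}.$$
Suppose that both have $\mathbb P'$-probability at least $\beta>0$. The law of $W$ conditioned on either event has divergence at most $\log(1/\beta)$ from the law of $W$. By (F1), these two conditional laws have a coupling $(W^1,W^2)$ with $\mathbb E'\|W^1-W^2\|^2\le w^2:=8K\log(1/\beta)$.

Put $\delta^2=\mathbb E'\|\nabla h(W)-a(W)\nabla f(W)\|^2$. For $j=1,2$, the product $\langle\nabla f(W^j),W^1-W^2\rangle$ is within $\frac\eta2\|W^1-W^2\|^2$ of $f(W^1)-f(W^2)$. Monotonicity of $\nabla h$ then gives
$$\begin{aligned}0&\le\mathbb E'\langle\nabla h(W^1)-\nabla h(W^2),W^1-W^2\rangle\\&\le\mathbb E'\big[(a(W^1)-a(W^2))(f(W^1)-f(W^2))\big]+\eta w^2+2w\delta/\sqrt\beta\\&\le-4\tau^2+\eta w^2+2w\delta/\sqrt\beta .\end{aligned}$$
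The last line is negative with probability tending to one. Hence $\min_j\mathbb P'(E_j)\to0$ in probability.

By (6) and (8), the smaller of the two probabilities in (7) has expectation at most $C\sqrt\tau+o(1)$. By (7), such a bound also holds for their sum. Let $\tau\to0$. ∎

The next lemma is a random coding argument, adapted to weights $p_i$ that depend on the reference vectors.

**Lemma A.5.** *Fix $\varepsilon_0>0$. If $\varepsilon\ge\varepsilon_0$ and $\mathcal I_\varepsilon\le L$, then, with $C=C(K,\varepsilon_0)$,*
$$\mathbb E\big[r(S)(\langle S,G_J\rangle-D_\varepsilon)\big]\ge-C\big(\sqrt d+d^{3/4}\varepsilon^{-1/2}\big).$$

*Proof.* Let $P_i=e^{\iota(\cdot,G_i)}P$, a probability measure with mean $\nabla\chi(G_i)$. Set $\tilde P=\sum_ip_iP_i$ and $\bar P=\frac1n\sum_iP_i$. By the definition of $\Phi$,
$$\int\Phi\,dP=\sqrt d\,\mathbb E[\langle U_J,S\rangle-\psi_J\mid\mathcal F],\qquad\int\Phi\,dP_i\ge\sqrt d\,\big(\langle U_i,\nabla\chi(G_i)\rangle-\psi_i\big).$$
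Average the second relation with weights $p_i$ and subtract it from the first. By (F1),
$$\mathbb E\big[\langle\sqrt d\,U_J,S-\nabla\chi(G_J)\rangle\mid\mathcal F\big]\ge\int\Phi\,d(P-\tilde P)\ge-\sqrt{2Kd\,\mathrm{KL}(\tilde P\|P)}.\tag{9}$$

Data processing gives $\mathrm{KL}(\tilde P\|\bar P)\le\sum_ip_i\log(np_i)\le\log(n\sum_ip_i^2)$. Therefore
$$\mathrm{KL}(\tilde P\|P)\le\log\Big(n\sum_ip_i^2\Big)+\sum_ip_i\int\log\Big(1+\frac{d\bar P}{dP}\Big)dP_i .$$
The integrals are nonnegative and $\mathcal G$-measurable. Apply Lemma A.3, and then Jensen's inequality over the $G_j$ with $j\ne i$. This gives
$$\mathbb E\,\mathrm{KL}(\tilde P\|P)\le\log6+2\,\mathbb E_{\pi_\varepsilon}\log(2+e^{\iota-L})\le C+2\,\mathbb E_{\pi_\varepsilon}|\iota-\mathcal I_\varepsilon|\le C(1+\sqrt d/\varepsilon),$$
where the last step uses the variance bounds of Lemma A.2.

Take expectations in (9). Replace $\sqrt d\,\theta_J$ by $G_J$, and then $\langle G_J,\nabla\chi(G_J)\rangle$ by $D_\varepsilon$. By (5) and Lemma A.2, each replacement costs at most $C\sqrt d$. ∎

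**Proof of Theorem 3.1(c).** Let $D_0=\mathbb E\langle S,\nabla\varphi_0(S)\rangle$. The coupling $G=Z$ and Cauchy–Schwarz give $d\le D_0\le\sqrt Kd$.

Fix $\varepsilon\in(0,1)$. By (4), $\mathcal I_\varepsilon\le Kd/\varepsilon^2\le L$ for large $d$. For an independent $Z'\sim\gamma$, the coupling $G=\sqrt{1-\varepsilon}\,\nabla\varphi_0(S)+\sqrt\varepsilon Z'$ has mutual information $\frac d2\log\frac1\varepsilon$. Hence
$$D_\varepsilon\ge\sqrt{1-\varepsilon}\,D_0-\tfrac{\varepsilon d}2\log\tfrac1\varepsilon .$$
Apply Lemma A.5, let $d\to\infty$, and then let $\varepsilon\to0$. We obtain $\mathbb E[r(S)(D_0-\langle S,G_J\rangle)]\le o(d)$.

By (F3), the Legendre transform $\varphi_0^*$ satisfies
$$\tfrac12\|g-\nabla\varphi_0(s)\|^2\le\varphi_0(s)+\varphi_0^*(g)-\langle s,g\rangle .$$
For $G\sim\gamma$, the means of $\varphi_0(S)$ and $\varphi_0^*(G)$ add up to $D_0$, and their variances are at most $Kd$ by (F1). Evaluate the inequality at $(S,G_J)$, multiply by $r(S)$, and use (5). This yields $\mathbb E[r(S)\|G_J-\nabla\varphi_0(S)\|^2]=o(d)$, and so
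$$\mathbb E\|\nabla\Phi(S)-r(S)\nabla\varphi_0(S)\|^2=o(d).$$
Moreover, $\langle\nabla\varphi_0(S),S\rangle=\varphi_0(S)+\varphi_0^*(\nabla\varphi_0(S))$ has mean at least $d$ and variance at most $4Kd$. Lemma A.4 applies with $t=0$, $f=\varphi_0/\sqrt d$, $h=\Phi/\sqrt d$ and $a=r$. ∎

For the rest of this subsection, assume that $\sqrt d\ll L=O(d)$ and $\mathcal I_\varepsilon=L$. By (4),
$$\varepsilon\asymp\sqrt{d/L},\qquad D\asymp\sqrt{dL},\qquad D=\varepsilon L+\textstyle\int\varphi\,dP+\int\chi\,d\gamma,\tag{10}$$
where the last identity is the definition of $\mathcal I_\varepsilon$.

**Lemma A.6.** $\mathbb E|\langle S,G_J\rangle-D|=o(D)$.

*Proof.* Since $\mathbb Ee^{\iota(S,G_J)}\le\sum_i\mathbb Ee^{\iota(S,G_i)}=n$, we have $\mathbb E(\iota(S,G_J)-L)_+\le1$. With (5), (10) and Lemma A.2, this gives
$$\mathbb E(\langle S,G_J\rangle-D)_+\le\varepsilon+C\sqrt d=o(D).$$
The error in Lemma A.5 is $O(\sqrt d\,L^{1/4})=o(D)$. Thus $\mathbb E[r(S)|\langle S,G_J\rangle-D|]=o(D)$.

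Finally, $\mathbb E\langle S,G_J\rangle^2\le\mathbb E\max_i\langle S,G_i\rangle^2\le CdL$. Splitting on $\{r(S)\le\delta\}$ and using (5) bounds the required expectation by $o(D)/\delta+CD\sqrt\delta$. Let $\delta\to0$. ∎

**Lemma A.7** (Collisions). *For $n\ge6$, two replicas at time $t\in(0,\frac12]$ fall in the same cell with probability $c_t\le6e^{-tL/(4K)}$.*

*Proof.* We run the argument of Gross (1975) along the heat flow. Let $h$ be bounded above and below by positive constants. Put $h_u(w)=\mathbb Eh(w+\sqrt uZ)$ and $q=q(u)=1+e^{(u-t)/K}$. With all functions evaluated at $W_u$, Itô's formula gives
$$\frac d{du}\log\|h_u\|_{q}=\frac{q'\operatorname{Ent}(h_u^q)-\frac12q^2(q-1)\,\mathbb E[h_u^{q-2}\|\nabla h_u\|^2]}{q^2\,\mathbb Eh_u^q}.$$
This is nonpositive by (F1), since $q'=(q-1)/K$. Hence $\|h_t(W_t)\|_2\le\|h(S)\|_{q(0)}$.

Let $h$ decrease to $\mathbf 1_{\Omega_i}$. Given $\mathcal F$, both replicas lie in $\Omega_i$ with probability at most $p_i^{1+\beta}$, where $\beta=\tanh\frac t{2K}\ge\frac t{4K}$. By Jensen's inequality and Lemma A.3, $c_t\le(\mathbb E\sum_ip_i^2)^\beta\le(6/n)^\beta$. ∎

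Define the smoothed potential and the smoothed rank by
$$\Phi_t(w)=\int\Phi(w+\sqrt tz)\,d\gamma(z),\qquad a_t(w)=\int r(w+\sqrt tz)\,d\gamma(z).$$

**Lemma A.8** (Smoothed gradient). *For all $t\in(0,\frac12]$,*
$$\mathbb E\|\nabla\Phi_t(W_t)\|^2\le C\big(L+de^{-tL/(12K)}\big).\tag{11}$$
*For $t=L^{-1/2}$,*
$$\mathbb E\|\nabla\Phi_t(W_t)-a_t(W_t)\nabla\varphi(W_t)\|^2=o(L).\tag{12}$$

*Proof.* Write $W=W_t$, and let $(\ell,m)$ be either $(0,0)$ or $(\iota,\nabla\varphi)$. In both cases, $e^{\ell(w,\cdot)}\gamma$ is a probability measure with mean $m(w)$ to which (F2) applies.

Fix $k\ge1$, and draw fresh $G'_1,\dots,G'_k$ from $\gamma$. For $\mathbf i\in\{1,\dots,n\}^k$, set $G^{\mathbf i}_l=G_{i_l}$ if $i_l\notin\{i_1,\dots,i_{l-1}\}$, and $G^{\mathbf i}_l=G'_l$ otherwise. For each fixed $\mathbf i$, these $k$ vectors are i.i.d. with law $\gamma$ and independent of $W$. Define
$$V^{\mathbf i}=\frac1k\sum_l\frac{i_l}n\big(G_l^{\mathbf i}-m(W)\big),\qquad F^{\mathbf i}=\sum_l\ell(W,G_l^{\mathbf i})+\frac k4\|V^{\mathbf i}\|^2 .$$
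Given $W$, and under the tilt by $\exp\sum_l\ell(W,G^{\mathbf i}_l)$, (F2) bounds the mean of $e^{\langle v,V^{\mathbf i}\rangle}$ by $e^{\|v\|^2/(2k)}$. Integrating over $v\sim\mathcal N(0,\frac k2\mathrm{Id})$ gives $\mathbb Ee^{F^{\mathbf i}}\le2^{d/2}$.

Let $\mathbf J=(J_1,\dots,J_k)$ be the cell indices of $k$ replicas. By Jensen's inequality,
$$\mathbb EF^{\mathbf J}\le\log\sum_{\mathbf i}\mathbb Ee^{F^{\mathbf i}}\le kL+d/2.\tag{13}$$
Now put
$$\hat V=\frac1k\sum_l\frac{J_l}n\big(\sqrt d\,\theta_{J_l}-m(W)\big),\qquad\text{so that}\quad\mathbb E[\hat V\mid W,\mathcal F]=\nabla\Phi_t(W)-a_t(W)m(W).$$
For each $l$, we have $G_l^{\mathbf J}=G_{J_l}$ outside an event of probability at most $kc_t$. By (5), both vectors have fourth moments at most $Cd^2$. Hence $\mathbb E\|\hat V-V^{\mathbf J}\|^2\le4+Cd\sqrt{kc_t}$. Combining this with (13) gives
$$\mathbb E\|\nabla\Phi_t(W)-a_t(W)m(W)\|^2\le8\Big(L-\frac1k\sum_l\mathbb E\,\ell(W,G^{\mathbf J}_l)\Big)+C\Big(1+\frac dk+d\sqrt{kc_t}\Big).\tag{14}$$

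For (11), take $(\ell,m)=(0,0)$ and $k=\lceil e^{tL/(12K)}\rceil$, and use Lemma A.7.

For (12), take $(\ell,m)=(\iota,\nabla\varphi)$ and $k=d$. Now $c_t$ is smaller than any power of $1/d$, so the last term of (14) is $O(1)$. By Cauchy–Schwarz, replacing $G^{\mathbf J}_l$ by $G_{J_l}$ changes $\mathbb E\,\iota(W,\cdot)$ by at most $Cd\sqrt{kc_t}=o(1)$. It remains to bound $\mathbb E\,\iota(W,G_J)$ from below. We have
$$\mathbb E\langle S-W,G_J\rangle\le\mathbb E\max_i\langle S-W,G_i\rangle\le\sqrt{2tdL}=o(D).$$
Also $\mathbb E\varphi(W)\le\int\varphi\,dP$ by convexity, and $\mathbb E\chi(G_J)\le\int\chi\,d\gamma+C\sqrt d$ by (5). Lemma A.6 and (10) now give $\mathbb E\,\iota(W,G_J)\ge L-o(D/\varepsilon)=L-o(L)$. ∎

**Lemma A.9** (Stability of the rank). *For $t=L^{-1/2}$, $\mathbb E|r(S)-a_t(W_t)|\to0$.*

*Proof.* By the Itô isometry and (11),
$$\mathbb E|\Phi(S)-\Phi_t(W_t)|^2=\int_0^t\mathbb E\|\nabla\Phi_u(W_u)\|^2du\le C(tL+d/L)=o(L).$$
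This is the step that needs the full strength of $L\gg\sqrt d$.

Call a pair $(s',s'')$ *good* if
$$|\Phi(s')-\Phi(s'')|\le\eta\sqrt L\quad\text{and}\quad|\langle\nabla\Phi(s),s\rangle-Dr(s)|\le\eta D\ \text{ for }s\in\{s',s''\}.$$
By the preceding bound, Lemma A.6 and (5), we can choose $\eta\to0$ so that two replicas $(S',S'')$ form a good pair with probability $1-o(1)$.

Fix $\tau\in(0,1)$ and let $\lambda=1+\tau/\sqrt d$. The replicas are independent of $\mathcal F$. So, by Lemma A.1, the pairs $(S',S'')$ and $(\lambda S',\lambda S'')$ are both good with probability at least $1-C\tau-o(1)$. On that event, convexity gives, for $s\in\{S',S''\}$,
$$\begin{aligned}(\lambda-1)D(r(s)-\eta)&\le\Phi(\lambda s)-\Phi(s)\\&\le\Phi(\lambda S')-\Phi(S')+2\eta\sqrt L\\&\le(\lambda-1)D(r(\lambda S')+\eta)+2\eta\sqrt L .\end{aligned}$$
Since $(\lambda-1)D\ge c\tau\sqrt L$, it follows that $\max\{r(S'),r(S'')\}\le r(\lambda S')+o(1)$ on this event. Take expectations, using $0\le r\le1$ and Lemma A.1 once more:
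$$\tfrac12\mathbb E|r(S')-r(S'')|=\mathbb E\max\{r(S'),r(S'')\}-\mathbb Er(S')\le C\tau+o(1).$$
Let $\tau\to0$. Conditional Jensen's inequality gives $\mathbb E|r(S')-a_t(W_t)|\le\mathbb E|r(S')-r(S'')|\to0$. ∎

**Proof of Theorem 3.1(b).** We apply Lemma A.4 with $t=L^{-1/2}$, $f=\varphi/\sqrt L$, $h=\Phi_t/\sqrt L$ and $a=a_t$.

By (F2) and (10), $\nabla f$ is $C/\sqrt d$-Lipschitz. The variable $\langle\nabla f(S),S\rangle$ has mean $D/\sqrt L\asymp\sqrt d$ and variance $O(d/L)$. Lemmas A.8 and A.9 give the first two required convergences. For the third, the Poincaré inequality for the independent pair $(W_t,S-W_t)$ gives
$$\operatorname{Var}\big(\varphi(S)-\varphi(W_t)\big)\le K\,\mathbb E\|\nabla\varphi(S)-\nabla\varphi(W_t)\|^2+t\,\mathbb E\|\nabla\varphi(S)\|^2\le\frac{Ktd}{\varepsilon^2}+2tL=o(L).\qquad∎$$

**Proof of Theorem 3.1(a).** Under $\pi_\varepsilon$, the gradient in $g$ of the conditional log-density of $G$ given $S=s$ has mean zero. This reads
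$$\nabla\varphi(s)-s/\varepsilon=-\varepsilon^{-1}\mathbb E[\nabla\chi(G)\mid S=s].$$
Since $\varepsilon\to\infty$, (F1) and (3) give
$$\operatorname{Var}\Big(\varphi(S)-\frac{\|S\|^2}{2\varepsilon}\Big)\le\frac{2K^2L}{\varepsilon^2}=o(L).$$
By (6) for $f=\varphi/\sqrt L$, the ball $\mathcal Q_{\|\cdot\|}(\alpha)$ differs from some sublevel set of $\varphi$ by probability $o(1)$. That sublevel set and $\mathcal Q_\varphi(\alpha)$ are nested, and both have probability $\alpha+o(1)$. The claim follows from part (b). ∎

### A.3 Proof of Theorem 3.2 (below the threshold)

**Lemma A.10.** *Let $N,N'$ be nondegenerate Gaussian laws with the same mean and with covariances satisfying $\tau\Gamma\preceq\Gamma'\preceq\Gamma$, where $0<\tau\le1$. Then $N'(\Omega)\ge N(\Omega)^{1/\tau}$ for every convex set $\Omega$. For every $n$-cell region $Q$,*
$$N'(Q)\ge n^{1-1/\tau}N(Q)^{1/\tau},\qquad|N'(Q)-N(Q)|\le(1/\tau-1)\log n.\tag{15}$$

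*Proof.* After an affine map, $N=\gamma$ and $\Gamma'=e^{-H}$, with $0\preceq H\preceq\log(1/\tau)\mathrm{Id}$. Assume $N(\Omega)>0$, and put $y(u)=-\log\mathcal N(0,e^{-uH})(\Omega)$. Differentiating the density gives
$$y'(u)=\tfrac12\big(\mathbb E[z^\top Hz]-\operatorname{tr}H\big),$$
where $z$ has law $\gamma$ conditioned on the convex set $e^{uH/2}\Omega$. By (F2), $\operatorname{Cov}z\preceq\mathrm{Id}$. By Talagrand's inequality, $\|\mathbb Ez\|^2\le2y(u)$. Thus $y'\le\log(1/\tau)\,y$, and so $y(1)\le y(0)/\tau$.

The first bound in (15) follows by summing over cells and applying Jensen's inequality. For the second, let $x_i,x_i'$ be the masses of the cells under $N,N'$. Then
$$|N'(Q)-N(Q)|\le\sum_i(x_i-x_i')_+\le\sum_ix_i\big(1-x_i^{1/\tau-1}\big)\le(1/\tau-1)\sum_ix_i\log\frac1{x_i},$$
and the last sum is at most $\log n$. ∎

**Proof of (a).** Let $L\le\Lambda\sqrt d$, and write the ball as $\mathcal B=\{\|s\|^2\le v\}$. Suppose that $P(Q\triangle\mathcal B)\to0$ along a subsequence.

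By the Poincaré inequality, $\|S\|^2$ and $\|\xi\|^2$ have variances $O(d)$. Hence there is a constant $C_0$ such that $v\ge\mathbb E\|\xi\|^2+d-C_0\sqrt d$, and such that the event $\mathcal X=\{\|\xi\|^2\le\mathbb E\|\xi\|^2+C_0\sqrt d\}$ fails with probability at most $(1-\alpha)/2$. With $g(x)=\mathbb P(x+Z\notin Q)$, we get
$$\mathbb E[g(\xi)\mathbf 1_{\mathcal X}]\ge(1-\alpha)/2-o(1).$$

Fix $u>2C_0$. Put $\tau=1-u/\sqrt d$ and $\tilde S=\xi+\sqrt\tau Z$. For large $d$, we have $1/\tau-1\le2u/\sqrt d\le1$. Apply (15) to the complement of $Q$, conditionally on $\xi$:
$$\mathbb P(\mathcal X,\ \tilde S\notin Q)\ge e^{-2\Lambda u}\,\mathbb E[g(\xi)^2\mathbf 1_{\mathcal X}]\ge\tfrac14(1-\alpha)^2e^{-2\Lambda u}-o(1).$$
The density of $\sqrt\tau Z$ with respect to $\gamma$ has squared $L^2(\gamma)$-norm $(1-u^2/d)^{-d/2}=O(1)$. By Cauchy–Schwarz, $\mathbb P(\tilde S\in Q\triangle\mathcal B)\to0$. So the same lower bound holds with $\mathcal B$ in place of $Q$.

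On $\mathcal X$, however, $\tilde S\notin\mathcal B$ forces
$$2\sqrt\tau\langle\xi,Z\rangle+\tau(\|Z\|^2-d)>(u-2C_0)\sqrt d .$$
Since $\|\xi\|^2\le Cd$ on $\mathcal X$, Gaussian and chi-square tail bounds give this event probability at most $2e^{-c(u-2C_0)^2}$ for large $d$, with $c$ independent of $u$. For $u$ large, this contradicts the lower bound. ∎

**Proof of (b).** After whitening, $P=\gamma$ and $E=\{z^\top Hz\le v\}$, where $H\succ0$ and $\|H\|_{\rm op}/\|H\|_F=O(d^{-1/2})$. The variable
$$T=\frac{z^\top Hz-\operatorname{tr}H}{\sqrt2\,\|H\|_F}$$
converges in law to $\mathcal N(0,1)$. It also satisfies $\mathbb Ee^{-uT}\le e^{u^2/2}$ for all $u\ge0$, so $e^{-uT}$ is uniformly integrable for each such $u$.

Tilting $\gamma$ by $e^{-uT}$ gives the centered Gaussian law with covariance $(\mathrm{Id}+\sqrt2\,uH/\|H\|_F)^{-1}$. By (15),
$$\frac{\mathbb E[e^{-uT}\mathbf 1_Q]}{\mathbb Ee^{-uT}}-P(Q)=O(uL/\sqrt d)\to0 .$$
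Let $\nu$ be any subsequential weak limit of the tight measures $\mathbb P(z\in Q,\ T\in\cdot)$. Then $\int e^{-ux}d\nu(x)=\nu(\mathbb R)e^{u^2/2}$ for all $u\ge0$. By uniqueness of Laplace transforms, $\nu=\nu(\mathbb R)\,\mathcal N(0,1)$. This limit has no atoms, so the distribution functions converge uniformly, which proves the claim. ∎

### A.4 Proof of Corollary 4.1 (volume)

Passing to subsequences, we may assume that $L=o(d)$, or $L\asymp d$, or $L/d\to\infty$.

Suppose first that $L=o(d)$. Fix $\delta\in(0,1)$ and let $i=\lceil\delta n\rceil$. By (5) and Markov's inequality, $\mathbb P(\rho\le\delta)\le2\delta/\alpha$. Outside this event, $\widehat{\mathcal Q}(\alpha)$ contains the interior of $\Omega_i$. With probability at least $1-ne^{-d\delta^2/2}\to1$, every $j\ne i$ satisfies $\langle U_j,\theta_i\rangle<\delta\le\langle U_i,\theta_i\rangle$. In that case $\Omega_i$ contains all sufficiently distant points of an open cone around $\theta_i$. Letting $\delta\to0$ shows that the volume is infinite with probability tending to one.

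In the other two cases, Theorem 3.1 applies with $f=\varphi_\varepsilon$ for a bounded $\varepsilon\ge0$. Let $\sigma_j^2\in[1,K]$ be the eigenvalues of $\Sigma$, and let $z$ denote whitened coordinates. By (2),
$$\varphi_\varepsilon=\tfrac12\sum_jw_jz_j^2+\text{const},\qquad w_j=\sqrt{\sigma_j^2+\varepsilon^2/4}-\varepsilon/2 .$$
The $w_j$ are bounded above and below by positive constants, and their empirical variance is bounded away from zero. The correlation between $\sum_jw_jz_j^2$ and $\|z\|^2$ therefore lies in $[0,1-c]$. By the bivariate central limit theorem and Theorem 3.1, for every $M'$ there is $c_{M'}>0$ such that, with probability tending to one,
$$P\big(\widehat{\mathcal Q}(\alpha)\cap\{\|z\|^2\ge d+M'\sqrt d\}\big)\ge c_{M'} .$$

Let $\omega$ be the density of $P$ on $\{\|z\|^2=d\}$. The density is at most $\omega e^{-M'\sqrt d/2}$ on the set above, and at least $\omega e^{-C\sqrt d}$ on $E_\alpha$. Hence
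$$\operatorname{vol}\widehat{\mathcal Q}(\alpha)\ge c_{M'}\,e^{(M'/2-C)\sqrt d}\operatorname{vol}E_\alpha .$$
Take $M'>2(M+C)$. ∎

## B Related works

*Transport-based prediction sets.* Klein et al. (2025) threshold the norm of an entropic map. In Theorem 3.1, it is the entropic *potential* that emerges, from an unregularized procedure. Ndiaye (2025) includes the test score in the assignment, and Lemma A.3 uses this augmentation idea. Zhang et al. (2026) show in fixed dimension that the Euclidean cost can give inefficient regions, and that a suitable ground metric recovers the optimal ellipsoid for elliptical laws. Section 4 identifies what the Euclidean cost produces in high dimension.

*Ranks in high dimension.* Ghosh et al. (2026) explain the failure of transport rank tests in high dimension by the optimal permutation becoming essentially arbitrary. For the radial rank of OT-CP, our results locate the sample size at which this failure ends and describe what follows it.

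*Gaussian polytopes.* The scale $e^{\sqrt d}$ appears in the work of Nazarov (2003). De et al. (2023) prove that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient for their intersection to approximate a ball to constant accuracy in Gaussian measure. Their lower bound uses sensitivity to dilations, as ours does. Theorem 3.2 concerns arbitrary unions of convex cells, and Theorem 3.1 concerns the region that optimal transport selects, which we are not free to design.

*Sources of the techniques.* That transport to a random codebook is governed, to first order, by a mutual information constraint is a principle of source coding (Saldi et al., 2015; see also Bai et al., 2023). Lemmas A.5 and A.6 are instances of it, and the divergence bound in Lemma A.5 follows Hayashi (2006). The passage from hypercontractivity to a small variance in Lemma A.9 is the superconcentration method described by Chatterjee (2014). Deducing concentration of a derivative from concentration of a convex function is a familiar device in statistical mechanics. To our knowledge, the alignment estimate (12), the convex limits and the threshold for MK ranks are new.
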